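# AsyncMesh Thresholds: Exact Conditions for Consensus and Convergence of Asynchronous Sparse Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In AsyncMesh, replicas exchange a fraction $p$ of their weights, receive the average $\tau$ steps late, and correct it with an exponential moving average (EMA). The existing guarantee is asymptotic consensus, under assumptions on the trajectory itself. We remove these assumptions and determine how large and how small the EMA coefficient $\lambda_t$ may be. First, we give a closed-form upper threshold. Below it, non-summable coefficients yield consensus. Above it, the replicas diverge exponentially in mean square on every shared smooth objective with non-degenerate noise. Second, for every constant coefficient below the threshold we prove a non-convex rate with linear speed-up. For $\lambda=1/(1+p\tau)$, the delays enter only its $O(1/T)$ term. Third, for power-law schedules with learning rate of order $t^{-a}$, convergence to stationarity is guaranteed if and only if $\lim t\lambda_t\ge a(\tau+1/p)$. Below this threshold the loss can diverge even though all replicas agree. The guarantees allow heterogeneous data and pipeline staleness.

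## 1 Introduction

Training over slow interconnects requires devices to communicate little and to keep computing while messages travel. AsyncMesh (Ajanthan et al., 2026) does both. At every step, the data parallel (DP) replicas start averaging a small random subset of their weights. When an average arrives, each replica extrapolates it using an EMA of its own recent displacement. Combined with asynchronous pipeline parallelism (PP), the method matches synchronous training on language models with up to 1B parameters.

Its theory is less complete. The main theorem of Ajanthan et al. states that the replicas eventually agree if the EMA coefficient vanishes and the expected staleness varies slowly. The second hypothesis concerns the unknown trajectory. The theorem gives no rate, and it does not cover a coefficient that stays positive, as the implemented one does. The closest later result (Maziane et al., 2026) gives a rate for a simpler scheme with no EMA, one message in flight, shared data and bounded gradients.

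We analyze the AsyncMesh averaging rule itself. The EMA plays two roles in it. On the differences between replicas it is a *delayed feedback*, which is unstable when too strong. On their average it is a *momentum*, which overpowers the gradient when it forgets too slowly. Each role produces a sharp threshold.

We make the following contributions:

- We give an **exact condition for mean-square consensus**, with no assumption on the trajectory (Theorem 1).
- We prove a **finite-time rate** throughout the stable region. With a suitable coefficient, the consensus error is of optimal order and independent of the delay (Theorem 2).
- We give the **exact condition for convergence** under power-law schedules (Theorem 3). It shows that the hypotheses of the earlier theorem do not suffice for convergence.

## 2 Preliminaries

We describe the two axes of the mesh, then recall the result that we improve.

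### 2.1 Problem Setup: 2D Mesh

There are $m\ge2$ replicas, each split into pipeline stages. They minimize $f=\frac1m\sum_i f_i$ over $\mathbb R^d$. Replica $i$ holds $\hat{\mathbf w}_i^t$ before the averaging at step $t$ and $\mathbf w_i^t$ after it. The consensus model is $\bar{\mathbf w}^t=\frac1m\sum_i\mathbf w_i^t$. The consensus error is $\|\Delta^t\|^2$, where $\Delta^t=(\mathbf w_i^t-\bar{\mathbf w}^t)_{i\le m}$.

**(A1)** Each $f_i$ is $L$-smooth, and $\frac1m\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere.

### 2.2 Pipeline Parallelism

We index the steps by microbatch. With weight stashing (Narayanan et al., 2019), each stage reads weights of a fixed age. The local SGD step is therefore

$$\hat{\mathbf w}_i^{t+1}=\mathbf w_i^t-\eta_t(g_i^t+\xi_i^t),\qquad g_i^t=\nabla f_i(\check{\mathbf w}_i^t),\qquad \check w_{i:\mu}^t=w_{i:\mu}^{t-\delta_\mu}.\tag{1}$$

Here $\eta_t>0$, the vector $\xi_i^t$ is noise, and coordinate $\mu$ has a fixed delay $\delta_\mu\in\{0,\dots,\delta\}$.

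### 2.3 Data Parallelism

Fix $0<p<1$, an integer $\tau\ge1$ and coefficients $\lambda_t\in(0,1]$. Let $s_t\in\{0,1\}^d$ mark the coordinates whose average arrives at step $t$. With elementwise products, the AsyncMesh update for $t\ge0$ is

$$\begin{aligned}\mathbf d_i^t&=\mathbf d_i^{t-1}+\lambda_ts_t\big(\hat{\mathbf w}_i^t-\hat{\mathbf w}_i^{t-\tau}-\mathbf d_i^{t-1}\big),\\ \mathbf w_i^t&=(1-s_t)\hat{\mathbf w}_i^t+s_t\Big(\tfrac1m\textstyle\sum_k\hat{\mathbf w}_k^{t-\tau}+\mathbf d_i^t\Big).\end{aligned}\tag{2}$$

The EMA starts at zero. All weights equal $\mathbf w^0$ at times $t\le0$, so the first $\tau$ steps use $\mathbf w^0$ as the old average. Let $\mathcal F_t$ be generated by the masks and noises before step $t$.

**(A2)** The mask $s_t$ is independent of $\mathcal F_t$, and each entry has mean $p$. Given $\mathcal F_t$ and $s_t$, the noises $\xi_i^t$ are independent and centered, with second moments at most $\sigma^2$.

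The entries of a mask may be dependent, so subsets of fixed size are allowed. We call the noise *non-degenerate* if $\inf_{i,t}\mathbb E\|\xi_i^t\|^2>0$.

**The existing guarantee.** Ajanthan et al. (2026, Theorem 2) analyze the case $\zeta=\delta=0$. Write $\mathbf S^t=\mathbb E[\hat{\mathbf w}_i^t-\hat{\mathbf w}_i^{t-\tau}]$. Their theorem states that $\mathbb E\|\Delta^t\|^2\to0$ if

$$\sup_t\|\mathbf S^t\|<\infty,\quad\sum_t\lambda_t=\infty,\quad\sum_t\lambda_t^2<\infty,\quad\sum_t\frac{\|\mathbf S^t-\mathbf S^{t-1}\|^2}{\lambda_t}<\infty.\tag{3}$$

They then infer convergence from the standard theory of SGD.

## 3 Our Analysis: Thresholds for AsyncMesh

We first separate the disagreement from the average, and then state the guarantees.

### 3.1 Separating Disagreement from the Average

For a family $v=(v_i)$, write $\bar v$ for its mean and $v^\perp=(v_i-\bar v)_i$. Define

$$e_t=(\mathbf d^{t-1})^\perp,\qquad r_t=(\hat{\mathbf w}^t)^\perp-e_t,\qquad u_t=-\eta_t(g_t^\perp+\xi_t^\perp).$$

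Let $x_t$ and $D_t$ be the means of $\hat{\mathbf w}_i^t$ and $\mathbf d_i^{t-1}$. Put $\bar u_t=-\eta_t(\bar g_t+\bar\xi_t)$ and $n_t=x_t-x_{t-\tau}-D_t$.

**Lemma 1.** *The disagreement and the average satisfy*

$$r_{t+1}=(1-s_t)r_t+u_t,\quad e_{t+1}=e_t-\lambda_ts_t(e_{t-\tau}+r_{t-\tau}-r_t),\quad\Delta^t=e_{t+1}+(1-s_t)r_t,\tag{4}$$

$$D_{t+1}=D_t+\lambda_ts_tn_t,\qquad\bar{\mathbf w}^t=x_t-(1-\lambda_t)s_tn_t,\qquad x_{t+1}=\bar{\mathbf w}^t+\bar u_t.\tag{5}$$

*Proof.* Averaging (1) and (2) gives (5). Subtracting the averages gives the recursion for $e_t$, together with $\Delta^t=(1-s_t)(e_t+r_t)+s_te_{t+1}$ and $e_{t+1}+r_{t+1}=\Delta^t+u_t$. Now use $(1-s_t)e_t=(1-s_t)e_{t+1}$. ∎

### 3.2 Theoretical Guarantees

The term $-\lambda_ts_te_{t-\tau}$ in (4) is the delayed feedback. Its strength is measured by the increasing function

$$\Phi(\lambda)=(2\tau+1)\arcsin\frac{\lambda p}{2}+2\arctan\frac{\lambda(1-p)}{\sqrt{4-\lambda^2p^2}}.$$

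**Theorem 1 (Exact condition for consensus).** *Assume (A1), (A2), $\eta_t\to0$ and $\lambda_t\to\lambda\in[0,1]$.*

*(a) If $\sum_t\lambda_t=\infty$ and $\Phi(\lambda)<\pi/2$, then $\mathbb E\|\Delta^t\|^2\to0$. If also $\eta_{t+1}/\eta_t\to1$ and $\limsup_t(1-\eta_{t+1}/\eta_t)/\lambda_t<p$, then $\mathbb E\|\Delta^t\|^2=O(\eta_t^2)$.*

*(b) If $\Phi(\lambda)>\pi/2$ and $\eta_{t+1}/\eta_t\to1$, then $\mathbb E\|\Delta^t\|^2$ grows exponentially on every problem with $\zeta=0$ and non-degenerate noise.*

*(c) Suppose that $\sum_t\lambda_t<\infty$, or that $\lambda_t\equiv\lambda$ and $\Phi(\lambda)=\pi/2$. Then $\liminf_t\mathbb E\|\Delta^t\|^2>0$ for $f_i=0$ and non-degenerate noise.*

*Proof outline.* We construct a norm in which the feedback multiplies second moments by a fixed factor. That factor crosses one at $\Phi=\pi/2$, and the gradients are a vanishing perturbation. Appendices A.2 and A.3 give the full proof.

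Conditions (3) force $\lambda=0$, and $\Phi(0)=0$. Part (a) therefore gives the earlier conclusion without any hypothesis on $\mathbf S^t$. The condition $\eta_t\to0$ is also used by Ajanthan et al. for sparse averaging. It is necessary under non-degenerate noise, because each step's noise stays in the unaveraged coordinates.

Next we turn to rates. Let $F=f(\mathbf w^0)-\inf f$ and $V=\sigma/\sqrt p+\zeta/p$.

**Theorem 2 (A stable EMA ensures linear speed-up).** *Assume (A1), (A2), $\eta_t\equiv\eta$ and $\lambda_t\equiv\lambda$, with $\gamma:=\pi/2-\Phi(\lambda)>0$. Put $\Gamma=48/\gamma^2$ and $M=\tau(1-\lambda)/\lambda$. If $4\eta L(\Gamma/p+M+\delta)\le1$, then for every $T\ge1$,*

$$\frac1{mT}\sum_{t<T}\mathbb E\|\Delta^t\|^2\le16\,\Gamma^2\eta^2V^2,\tag{6}$$

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\le\frac{4F}{\eta T}+\frac{6\eta L\sigma^2}{m}+32\,\Gamma^2\eta^2L^2V^2.\tag{7}$$

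*The choice $\lambda=1/(1+p\tau)$ always has $\gamma>1/2$. With this choice and a tuned $\eta$, the left side of (7) is at most an absolute constant times*

$$\sqrt{\frac{LF\sigma^2}{mT}}+\Big(\frac{LFV}{T}\Big)^{2/3}+\frac{LF\,(1/p+p\tau^2+\delta)}{T}.\tag{8}$$

*Proof outline.* The gain from $r$ to $e$ in (4) is bounded in terms of $\gamma$ alone. By (5), the point $x_t+\frac{1-\lambda}\lambda D_t$ moves by exactly $\bar u_t$, so we apply the descent lemma there. Appendix A.4 gives the full proof.

The first term of (8) is optimal for $mT$ stochastic gradients (Arjevani et al., 2023). Appendix A.4 shows that the order $\eta^2V^2$ in (6) is attained for $p\le1/2$. It also shows that a bounded consensus error requires $\eta L=O(p)$ in the worst case. Ajanthan et al. left the tightness of this last restriction open.

Finally, we ask how quickly the coefficient may decay. Take

$$\eta_t=c_\eta(t+t_0)^{-a},\qquad\lambda_t=c_\lambda(t+t_0)^{-b}<1,\qquad0<a\le1,\quad b>0,\quad t_0\ge1.$$

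Put $H=\tau+1/p$ and $\alpha=\lim_t t\lambda_t/H\in[0,\infty]$.

**Theorem 3 (Exact condition for convergence).**

*(a) Let $\alpha\ge a$ and $\nu=\max\{0,1+a-2\alpha\}$. On every problem satisfying (A1), (A2) and $F<\infty$, we have $\mathbb E\|\Delta^t\|^2=O(\eta_t^2)$ and*

$$\sum_{t=1}^Tt^{-a-\nu}\,\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2=O\Big(\sum_{t=1}^Tt^{-a-\nu-\min(a,b)}\Big).\tag{9}$$

*Since $a+\nu\le1$, the weighted average of the expected squared gradients tends to zero.*

*(b) Let $\alpha<a$. There are a convex $L$-smooth function on $\mathbb R$ with a unique minimizer, and an initial point, such that the run with $\sigma=\zeta=0$ has*

$$\Delta^t=0\ \text{ for all }t,\qquad\mathbb Ef(\bar{\mathbf w}^t)\to\infty,\qquad\liminf_t\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2>0.$$

*If $a=b=1$, this run also satisfies all of (3).*

*Proof outline.* A change of variables turns (5) into a momentum method. For $b=1$, its unforced velocity decays like $t^{-\alpha}$. An energy function gives (a). In (b), the velocity outlasts the learning rate and carries the model past the minimizer. Appendix A.5 gives the full proof.

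For example, $a=b=1/2$ gives the rate $O(\log T/\sqrt T)$. In contrast, the classical choice $\eta_t=c_\eta/(t+2)$, $\lambda_t=1/(t+2)$ falls under (b) for every $p$, $\tau$ and $c_\eta$. Convergence therefore does not follow from (3) and consensus.

## 4 Related Work

**Sparse and Delayed Averaging.** AsyncMesh builds on sparse averaging (Fournier et al., 2024; Beton et al., 2025). Agora uses its correction with $\lambda=1$ (Avraham et al., 2026). Zhu et al. (2021) and Kopyshevskiy et al. (2026) analyze other overlapping schemes with dense messages.

The closest rate is that of LOSCAR-SGD (Maziane et al., 2026), which uses $\lambda=1$ and completes each exchange before starting the next. Its analysis assumes $\zeta=0$ and stochastic gradients with second moment at most $G^2$. At equal device speeds and equal traffic per step, the second-order term of its bound is at least of order $\eta^2L^2G^2(\tau+1/p)^2$. Ours is of order $\eta^2L^2\sigma^2/p$, where one may take $\sigma\le G$. Our term $p\tau^2$ can be reduced to at most $\tau$ by lowering $p$ to $\min\{p,1/(\tau+1)\}$. Their analysis covers unequal device speeds, which ours does not.

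**Stability of Delay Equations.** We use the deterministic criterion of Levin and May (1976). Mean-square criteria for linear stochastic delay recursions are classical (Shaikhet, 1997), and Xu et al. (2018) study consensus with delays and packet losses. Our autocorrelation calculation is a discrete analogue of that of Küchler and Mensch (1992). The invariant norm and the instability argument follow the ideas of Perron–Frobenius and Chetaev. What we add is the reduction of AsyncMesh to such a recursion, its explicit threshold, and the transfer of both directions to nonlinear training.

**Momentum Methods.** The auxiliary point in Theorem 2 is a virtual iterate, as in Stich and Karimireddy (2019). The dynamics behind Theorem 3 resemble quasi-hyperbolic momentum (Ma and Yarats, 2019; Gitman et al., 2019). Our energy is of the heavy-ball type used by Gadat et al. (2018). Here the momentum comes from the averaging rule and is not multiplied by the current learning rate, which is what permits the escape.

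## 5 Practical Implications

The threshold depends essentially on $\lambda(1+p\tau)$, where $p\tau$ is the expected number of messages in flight per coordinate. The feedback is stable when this product is at most $1$, and unstable when it is at least $2.1$ (Appendix A.4).

We ran no experiments. The table evaluates $\Phi$ at the initial coefficient $\lambda=1/2$ for the runs reported by Ajanthan et al. The threshold is $\pi/2\approx1.57$.

| $p$ | $\tau$ | $\Phi(1/2)$ | Reported outcome |
|---|---|---|---|
| 0.05 | 10 | 0.73 | trains (default) |
| 0.05 | 50 | 1.73 | trains |
| 0.30 | 10 | 1.92 | trains |
| 0.40 | 10 | 2.40 | fails |
| 0.05 | 100 | 2.98 | fails |

Both failures start far inside the unstable region, which suggests why averaging more weights can hurt. Two successful runs also start above the threshold, by less. These runs use NAdamW and later reduce $\lambda_t$, so our theorems do not predict their outcomes.

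## 6 Conclusion

The EMA coefficient of AsyncMesh must lie between two thresholds: $a(\tau+1/p)/t$ from below, and the root of $\Phi=\pi/2$ from above. A suitable constant coefficient confines all delays to the lowest-order term of the rate. Our results concern SGD steps, fixed delays and masks that are independent over time. We have not shown that the last two terms of (8) are optimal. We also leave open non-constant schedules that converge exactly to the upper threshold.

## Appendix A: Theoretical Guarantees

### A.1 Setup and Notations

Write $|v|=(\mathbb E\|v\|^2)^{1/2}$ and $\theta=\sqrt{1-p}$. Positive constants $c,C$ do not depend on time and may change between lines. A coordinate is *hit* when its mask entry is one, and *missed* otherwise. The sequences $e,r,u,D,\bar u$ vanish at negative times. Put $U_t=\sum_{k=1}^\tau\bar u_{t-k}$.

We use three facts throughout.

First, $e_t,r_t,x_t,D_t$ are $\mathcal F_t$-measurable. For $\mathcal F_t$-measurable $v,v'$,

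$$|(1-s_t)v+s_tv'|^2=(1-p)|v|^2+p|v'|^2.\tag{10}$$

Second, (A1) and (A2) give

$$|g_t^\perp|\le L|\check\Delta^t|+\sqrt m\,\zeta,\qquad|\xi_t^\perp|^2=(1-\tfrac1m)\textstyle\sum_i|\xi_i^t|^2,\qquad|\bar\xi_t|^2\le\sigma^2/m,\tag{11}$$

where the check applies the coordinate delays of (1).

Third, (4) and (5) are linear in their inputs $u$ and $\bar u$, with coefficients that depend only on the masks. Their solutions are therefore sums of *responses* to the individual inputs. Given all masks, the noises are still martingale differences. Hence the response to the noise of step $k$ is orthogonal to the responses to other noises and to any $\mathcal F_k$-measurable state. Its coefficients depend only on masks after step $k$, so they are independent of that noise.

### A.2 The Stability Threshold of the Feedback

Fix $\lambda\in(0,1]$, and put $q=\lambda p$ and $\gamma=\pi/2-\Phi(\lambda)$. Define $h_t=0$ for $t<0$, $h_0=1$, and $h_{t+1}=h_t-qh_{t-\tau}$ for $t\ge0$. Let

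$$\kappa^2=\lambda^2p(1-p)\sum_th_t^2\in(0,\infty].$$

**Lemma 2.** *The numbers $1-\kappa$ and $\gamma$ have the same sign. If $\gamma>0$, then $1-\kappa\ge\gamma/4$, and convolution with $qh$ has norm at most $4/\gamma$ on $\ell^2$.*

*Proof.* Put

$$\omega=\arcsin\frac q2,\qquad\phi=\frac\pi4-\frac{(2\tau+1)\omega}2,\qquad\chi=\arctan\frac{\lambda(1-p)}{2\cos\omega}.$$

Then $\gamma=2(\phi-\chi)$. Levin and May (1976) show that all roots of $z^{\tau+1}-z^\tau+q$ lie in the open unit disc if and only if $0<q<2\sin\frac\pi{4\tau+2}$. This is the condition $\phi>0$.

If $\phi\le0$, the function $\sum_th_tz^t=(1-z+qz^{\tau+1})^{-1}$ has a pole in the closed disc. Then $\kappa=\infty$ and $\gamma<0$, as claimed.

Let $\phi>0$ and $v_k=\sum_th_th_{t+k}=v_{-k}$. The recursion gives

$$v_{k+1}-v_k=-qv_{\tau-k}\qquad(0\le k\le\tau).\tag{12}$$

Applying this twice gives $v_{k+1}+v_{k-1}=(2-q^2)v_k=2\cos(2\omega)v_k$ for $1\le k\le\tau$. Hence

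$$v_k=A\cos(2k\omega+\phi)+B\sin(2k\omega+\phi)\qquad(0\le k\le\tau+1).$$

Since $(2\tau+1)\omega+2\phi=\pi/2$, the cosine satisfies (12), while the sine satisfies it with the opposite sign. Taking $k=\tau$ yields $B\sin\phi=0$, so $B=0$.

Squaring the recursion for $h$ and summing gives

$$1=2qv_\tau-q^2v_0=2qA\big(\sin(\omega+\phi)-\sin\omega\cos\phi\big)=2qA\cos\omega\sin\phi.$$

Therefore $\kappa^2=\lambda(1-p)qA\cos\phi=\tan\chi/\tan\phi$, which proves the claim about signs. If $\gamma>0$, then $\tan\phi\le1$ gives

$$1-\kappa\ge\tfrac12(1-\kappa^2)\ge\tfrac12(\tan\phi-\tan\chi)\ge\gamma/4.$$

For the convolution, put $n=2\tau+1$. By Parseval's identity, it suffices to show $|2\mathrm i\sin y+q\mathrm e^{-\mathrm iny}|\ge q\gamma/4$ for $y\in[0,\pi/2]$. Let $y_1=(\pi-\gamma)/(2n)\le\pi/6$. For $y\le y_1$, the real part is at least $q\sin(\gamma/2)\ge q\gamma/4$. For $y\ge y_1$, use $n\omega\le\pi/2-\gamma$ and $q\le\pi/n$. The modulus is at least

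$$2\sin y_1-2\sin\omega\ge\sqrt3\,(y_1-\omega)\ge\frac{\sqrt3\,\gamma}{2n}\ge\frac{q\gamma}4.\qquad∎$$

The unforced feedback acts on a window of $\tau+1$ values by

$$A_s(v_0,\dots,v_\tau)=(v_0-\lambda sv_\tau,\,v_0,\dots,v_{\tau-1}),\qquad s\sim\mathrm{Bernoulli}(p).$$

**Lemma 3.** *There are a positive definite matrix $Q$ and a number $\rho>0$ with $\mathbb E[A_s^\top QA_s]=\rho^2Q$. The numbers $1-\rho$ and $\gamma$ have the same sign.*

*Proof.* Since $A_1$ is invertible, the map $Q\mapsto\mathbb E[A_s^\top QA_s]$ preserves the nonzero positive semidefinite matrices. Normalizing the trace and applying Brouwer's theorem gives such an eigenmatrix $Q$.

The kernel of $Q$ is invariant under $A_0$ and $A_1$. Suppose it contains a vector $v$ with $v_j\ne0$. Then it contains $(A_1-A_0)A_0^{\tau-j}v=-\lambda v_j(1,0,\dots,0)$. The images of this vector under powers of $A_0$ span the whole space, contradicting $Q\ne0$. So $Q$ is positive definite.

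Start the window at $(1,0,\dots,0)$, and let $\psi_t$ be the second moment of its first entry. Writing $s_t=p+(s_t-p)$ and using the orthogonality of martingale differences,

$$\psi_t=h_t^2+\lambda^2p(1-p)\sum_{0\le k<t}h_{t-1-k}^2\,\psi_{k-\tau}.$$

Put $K(z)=\lambda^2p(1-p)z^{\tau+1}\sum_th_t^2z^t$. For $z>0$, this renewal equation shows that $\sum_t\psi_tz^t<\infty$ if and only if $K(z)<1$. By the eigenmatrix identity, the same series is finite if and only if $z\rho^2<1$.

Taking $z=1$ gives $\rho<1\iff\kappa<1$. Letting $z\uparrow1$ gives $\rho\le1\iff\kappa\le1$. Lemma 2 completes the proof. ∎

### A.3 Exact Condition for Consensus

*Proof of Theorem 1.* Put $R_t=\sum_{k<t}\theta^{t-1-k}|u_k|$. By (4) and (10), for $k\ge0$,

$$|r_{t-k}|\le\theta^{-k}R_t,\qquad|e_{t-k}|\le\theta^{-k}|e_t|.$$

The second bound holds because missed coordinates of $e$ do not change.

If $\lambda=0$, put $N_t=|e_t|$. If $\lambda>0$, let $N_t^2$ be the expected squared $Q$-norm of the window $(e_t,\dots,e_{t-\tau})$, summed over all entries. In both cases $c|e_t|\le N_t\le C|e_t|$. Also $|\Delta^{t-k}|\le C(N_t+R_t)$ for $0\le k\le\delta$. Thus (11) gives

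$$R_{t+1}\le\theta R_t+C\eta_t(1+N_t+R_t).\tag{13}$$

If $\lambda>0$, Lemma 3 and the triangle inequality give

$$|N_{t+1}-\rho N_t|\le o(1)N_t+CR_t.\tag{14}$$

If $\lambda=0$, write

$$e_{t+1}=(1-\lambda_ts_t)e_t+\lambda_ts_t(e_t-e_{t-\tau}+r_t-r_{t-\tau}).$$

The first term has norm $(1-2p\lambda_t+p\lambda_t^2)^{1/2}N_t$. Summing $\tau$ steps of (4) gives $|e_t-e_{t-\tau}|\le o(1)(N_t+R_t)$. Hence $N_{t+1}\le(1-p\lambda_t+o(\lambda_t))N_t+C\lambda_tR_t$.

**Part (a).** In both cases there is $c_1\in(0,1)$ such that, for large $t$,

$$N_{t+1}\le(1-c_1\lambda_t)N_t+C\lambda_tR_t.$$

When $\lambda=0$, any $c_1<p$ will do. Fix $c_2\in(0,c_1)$. Let $\beta_t\ge\eta_t$ satisfy $\liminf\beta_{t+1}/\beta_t\ge1$ and, for large $t$, $\beta_{t+1}\ge(1-c_2\lambda_t)\beta_t$.

Put $A=C/(c_1-c_2)$. If $R_t\le B\beta_t$ and $N_t\le AB\beta_t$, then $N_{t+1}\le AB\beta_{t+1}$ and

$$R_{t+1}\le B\beta_t\big(\theta+C/B+C(A+1)\eta_t\big)\le B\beta_{t+1},$$

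provided $B$ and $t$ are large. Enlarging $B$ to start the induction gives $|\Delta^t|=O(\beta_t)$.

Under the additional hypotheses of (a), we may take $\beta_t=\eta_t$. In general, take $\beta_0=\eta_0$ and $\beta_{t+1}=\max\{(1-c_2\lambda_t')\beta_t,\eta_{t+1}\}$. Here $\lambda_t'=\lambda_t$ if $\lambda=0$, and $\lambda_t'=1/(t+1)$ otherwise. Since $\sum\lambda_t'=\infty$ and $\eta_t\to0$, we have $\beta_t\to0$.

**An impulse.** Let $I_{t,k}$ be the second moment of $e_t$ in the scalar system (4) whose only input is $u_k=1$. With probability $p(1-p)^\tau$, step $k+1$ is a hit and the next $\tau$ steps are misses. The window of $e$ is then constant and equal to $\lambda_{k+1}$, and $r$ has no further effect. For $\lambda>0$, Lemma 3 and continuity in the coefficients give

$$\liminf_{k\to\infty}I_{k+n,k}\ge c\rho^{2n}\qquad(n\ge\tau+2),\tag{15}$$

with $c$ independent of $n$. If $\lambda_t$ is constant, this bound holds for every $k$.

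**Part (b).** Here $\rho>1$. Fix $\rho'\in(1,\rho)$ and put $Z_t=N_t-AR_t-B\eta_t$. By (13) and (14),

$$Z_{t+1}\ge(\rho-o(1))N_t-(C+A\theta+o(1))R_t-(AC+B+o(1))\eta_t.$$

Choose $A$ with $A(\rho'-\theta)>C$, and then $B$ with $B(\rho'-1)>AC$. Then $Z_{t+1}\ge\rho'Z_t$ for large $t$. If $A$ was taken large enough, we also have

$$|\Delta^t|\ge\theta|e_t+r_t|\ge cN_t-R_t\ge cZ_t.$$

So it suffices to show that $Z_t>0$ for arbitrarily large $t$.

Suppose instead that $Z_t\le0$ eventually. Then (13) gives $R_t,N_t=O(\eta_t)$. Since $\zeta=0$, also $|g_t^\perp|=O(\eta_t)$.

Fix $n$. Split $e_{k+n}$ into the responses to the state at time $k$, to the next $n$ noises, and to the next $n$ gradients. The gradient part is $O(\eta_k^2)$, and the other parts are mutually orthogonal. Keeping only the noise of step $k$, (15) gives $\liminf_k|e_{k+n}|/\eta_{k+n}\ge c\rho^n$. For large $n$, this contradicts $N_t=O(\eta_t)$.

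**Part (c).** For $f_i=0$ we have $|r_t|\to0$, and orthogonality gives $|e_t|^2\ge\eta_0^2|\xi_0^\perp|^2I_{t,0}$. It remains to bound $I_{t,0}$ from below. In the critical case, this is (15) with $\rho=1$.

In the summable case, choose $n\ge\tau+2$ with $\sum_{t\ge n}\lambda_t\le1/4$. With positive probability, step $1$ is a hit and steps $2,\dots,n$ are misses. On this event, induction keeps the impulse response in $[\frac23\lambda_1,\frac43\lambda_1]$ for all $t\ge2$. ∎

### A.4 A Stable EMA Ensures Linear Speed-up

*Proof of Theorem 2.* For a sequence $v$, write $[v]^2=\sum_{t=0}^{T-1}|v_t|^2$ and $v_t^+=v_{t+1}$. If $v$ vanishes at negative times, delaying its coordinates does not increase $[v]$.

**Consensus.** By (4),

$$e_{t+1}=\sum_{k\le t}h_{t-k}\Big(q(r_k-r_{k-\tau})+\lambda(s_k-p)(r_k-r_{k-\tau}-e_{k-\tau})\Big).$$

The terms containing $s_k-p$ are martingale differences. Lemma 2 therefore gives

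$$[e^+]\le\frac8\gamma[r]+\kappa\big(2[r]+[e^+]\big).$$

Using $1-\kappa\ge\gamma/4$ and $\gamma\le\pi/2$,

$$[\Delta]\le[e^+]+[r]\le\Big(\frac{32}{\gamma^2}+\frac8\gamma+1\Big)[r]\le\Gamma[r].$$

Split $r$ into its gradient and noise responses. By (10), the first has sequence norm at most $\eta[g^\perp]/(1-\theta)\le2\eta[g^\perp]/p$. The second has second moment at most $\eta^2m\sigma^2/p$ at every step. Hence (11) gives

$$[\Delta]\le\frac{2\Gamma\eta L}p[\Delta]+2\Gamma\eta\sqrt{mT}\,V.$$

The first coefficient is at most $1/2$, which proves (6).

**The average.** Put $J_t=\frac{1-\lambda}\lambda D_t$ and $z_t=x_t+J_t$. Then (5) becomes

$$z_{t+1}=z_t+\bar u_t,\qquad\bar{\mathbf w}^t=z_t-J_{t+1},\qquad J_{t+1}=(1-s_t)J_t+(1-\lambda)s_t(J_{t-\tau}+U_t).$$

Applying (10) and summing over $t$ gives

$$[J^+]^2\le(1-\lambda)^2\sum_{t<T}|J_{t-\tau}+U_t|^2.\tag{16}$$

This also holds for each response separately. For the gradient response it gives $[J^+]\le(1-\lambda)([J^+]+\tau\eta[\bar g])$, that is, $[J^+]\le M\eta[\bar g]$.

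For a unit impulse, $J_{t-\tau}=0$ at the $\tau$ steps where $U_t=1$. So (16) gives $[J^+]^2\le(1-\lambda)^2([J^+]^2+\tau)$, and hence $[J^+]^2\le M$. By orthogonality, the noise response has sequence norm at most $\eta\sigma\sqrt{MT/m}$.

Each coordinate of $z_t-\check z_t$ is a sum of at most $\delta$ increments, so $[z-\check z]\le\eta(\delta[\bar g]+\sigma\sqrt{\delta T/m})$. Put $M'=M+\delta$. Then both $[z-\bar{\mathbf w}]$ and $[z-\check{\bar{\mathbf w}}]$ are at most

$$B:=\eta\big(M'[\bar g]+\sigma\sqrt{2M'T/m}\big).$$

**Descent.** We may assume $F<\infty$. Summing the descent lemma along $z_t$ gives

$$[\nabla f(z)]^2+(1-\eta L)[\bar g]^2\le\frac{2F}\eta+\frac{\eta LT\sigma^2}m+[\nabla f(z)-\bar g]^2.$$

By smoothness,

$$[\nabla f(z)-\bar g]^2\le L^2\big(B^2+[\Delta]^2/m\big),\qquad\tfrac12[\nabla f(\bar{\mathbf w})]^2\le[\nabla f(z)]^2+L^2B^2.$$

Since $\eta LM'\le1/4$, we have $2L^2B^2\le\frac14[\bar g]^2+2\eta LT\sigma^2/m$. Since $\eta L\le1/4$, the terms in $[\bar g]^2$ can be dropped. This leaves

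$$\tfrac12[\nabla f(\bar{\mathbf w})]^2\le\frac{2F}\eta+\frac{3\eta LT\sigma^2}m+\frac{L^2[\Delta]^2}m.$$

Together with (6), this proves (7).

**Tuning.** If $\lambda\le1/(1+p\tau)$, then $q\le1/2$ and

$$\Phi(\lambda)\le(2\tau+1)\tan\omega+2\tan\chi\le\frac{\lambda(1+p\tau)}{\cos\omega}\le\frac4{\sqrt{15}}<\frac\pi2-\frac12.$$

At $\lambda=1/(1+p\tau)$ we have $M=p\tau^2$. Let $\eta$ be the smallest of its permitted maximum, $\sqrt{mF/(LT\sigma^2)}$ and $(F/(TL^2V^2))^{1/3}$. This gives (8). ∎

**Tightness.** The coefficient cannot be much larger. Since $\arctan y\ge0.92y$ on $[0,1/2]$,

$$\Phi(\lambda)\ge\lambda(p\tau+0.92-0.42p)\ge\tfrac34\lambda(1+p\tau).$$

This exceeds $\pi/2$ when $\lambda(1+p\tau)\ge2.1$.

For the other two claims, take $d=1$, $\delta=0$, $p\le1/2$ and i.i.d. noise of variance $\sigma^2$. After $n$ consecutive misses, $\Delta^{t+n}=\Delta^t+\sum_{k=t}^{t+n-1}u_k$.

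For linear $f_i$ with heterogeneity $\zeta$, this gives

$$\big(|\Delta^{t+n}|+|\Delta^t|\big)^2\ge(1-p)^n\eta^2\big(n^2m\zeta^2+n(m-1)\sigma^2\big).$$

With $n=\lceil1/p\rceil$ and $T\ge2n$, the left side of (6) is therefore at least an absolute constant times $\eta^2V^2$.

For $f_i(w)=-Lw^2/2$ and $\sigma>0$, the event of no hits gives $|\Delta^t|^2\ge c\big((1-p)(1+\eta L)^2\big)^t$ for $t\ge1$. A bounded consensus error thus requires $\eta L\le(1-p)^{-1/2}-1\le p$.

### A.5 Exact Condition for Convergence

Define

$$X_t=\frac{x_t+p\sum_{k=1}^\tau x_{t-k}-D_t}{pH},\quad y_t=x_t-D_t-X_t,\quad Y_t=D_t+\lambda_ty_t,\quad\tilde n_t=\frac{(s_t-p)n_t}p.$$

The first three are $\mathcal F_t$-measurable, and $\mathbb E[\tilde n_t\mid\mathcal F_t]=0$.

**Lemma 4.** *We have*

$$X_{t+1}-X_t=\frac1H\Big(\frac{\bar u_t}p+D_t-\tilde n_t\Big),\tag{17}$$

$$Y_{t+1}-Y_t=\frac{\lambda_t}H(\tau\bar u_t-D_t+\tilde n_t)+(\lambda_{t+1}-\lambda_t)y_{t+1}.\tag{18}$$

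*Moreover, there is $\rho_0\in(0,1)$ with the following property. Let*

$$W_t=|D_t|^2+\sum_{k<t}\rho_0^{t-k}\big(|D_k|^2+|\bar u_k|^2\big).$$

*Then $|v|^2\le CW_t$ whenever $v$ is one of $x_t-x_{t-1}$, $n_t$, $\tilde n_t$, $y_t$, $Y_t$, or $\bar{\mathbf w}^{t-k}-X_t$ with $0\le k\le\delta$.*

*Proof.* By (5), the increment of $x_t-D_t$ is $\bar u_t-s_tn_t$. The increment of $p\sum_kx_{t-k}$ is $p(n_t+D_t)$. Adding them gives (17). Also

$$D_{t+1}-D_t+\lambda_t(y_{t+1}-y_t)=\lambda_t\big(\bar u_t-(X_{t+1}-X_t)\big),$$

which gives (18).

Next write $x_{t+1}=(1-s_t)x_t+s_tx_{t-\tau}+\iota_t$, where $\iota_t=s_tD_{t+1}+\bar u_t$. The response to a unit input $\iota_k$ takes values in $\{0,1\}$, and it is constant after $\tau$ consecutive misses. So its increment at time $t$ is nonzero with probability at most $C\rho_0^{2(t-k)}$, for some $\rho_0<1$. This response depends only on masks after step $k$, which are independent of $\iota_k$. Hence

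$$|x_t-x_{t-1}|\le C\sum_{k<t}\rho_0^{t-k}|\iota_k|.$$

Cauchy–Schwarz gives $|x_t-x_{t-1}|^2\le CW_t$. The other vectors are bounded combinations of finitely many recent values of $D$ and increments of $x$. Since $W_{t-1}\le W_t/\rho_0$, their bounds follow. ∎

*Proof of Theorem 3(a).* Here $b\le1$, and $(1-\eta_{t+1}/\eta_t)/\lambda_t\to a/(\alpha H)\le1/H<p$. Theorem 1(a) gives $|\Delta^t|=O(\eta_t)$.

Put $G_t=|\nabla f(X_t)|^2$. By smoothness and Lemma 4,

$$|\bar g_t-\nabla f(X_t)|^2\le C(W_t+\eta_t^2),\qquad|\bar u_t|^2\le C\eta_t^2(G_t+W_t+1).\tag{19}$$

Let $\epsilon_t=\eta_t+\lambda_t$ and $\widetilde W_t=\epsilon_tW_t/\eta_t\ge W_t$. We bound all errors by

$$E_t=\widetilde W_t+\epsilon_t\eta_t(G_t+1).$$

**Loss.** Apply the descent lemma to (17). By (19), the second-order term and the gradient error are at most $C(W_t+\eta_t^2(G_t+1))$. Replacing $D_t$ by $Y_t$ costs at most $\lambda_t\sqrt{G_t}\,|y_t|\le\lambda_t\eta_tG_t+C\lambda_tW_t/\eta_t$. Hence

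$$\mathbb Ef(X_{t+1})\le\mathbb Ef(X_t)-\frac{\eta_tG_t}{pH}+\frac1H\mathbb E\langle\nabla f(X_t),Y_t\rangle+CE_t.\tag{20}$$

**Momentum.** We have $|\lambda_{t+1}-\lambda_t|\le C\lambda_t^2$, because $b\le1$. Also

$$W_{t+1}=\rho_0W_t+\rho_0|\bar u_t|^2+|D_{t+1}|^2\le C(W_t+|\bar u_t|^2).\tag{21}$$

Expand $|Y_{t+1}|^2$ using (18), (19) and $D_t=Y_t-\lambda_ty_t$:

$$\begin{aligned}|Y_{t+1}|^2\le{}&\Big(1-\frac{2\lambda_t}H\Big)|Y_t|^2-\frac{2\tau\lambda_t\eta_t}H\mathbb E\langle\nabla f(X_t),Y_t\rangle\\&+C\lambda_t\eta_t(W_t+\eta_t^2)+C\lambda_t^2(W_t+|\bar u_t|^2).\end{aligned}$$

Define

$$K_t=\frac{|Y_t|^2}{2\tau\lambda_{t-1}\eta_{t-1}},\qquad\vartheta_t=\Big(1-\frac{2\lambda_t}H\Big)\frac{\lambda_{t-1}\eta_{t-1}}{\lambda_t\eta_t}.$$

Dividing by $2\tau\lambda_t\eta_t$ gives

$$K_{t+1}\le\vartheta_tK_t-\frac1H\mathbb E\langle\nabla f(X_t),Y_t\rangle+CE_t.\tag{22}$$

**Memory.** Since $D_{t+1}=Y_t+\lambda_t(s_tn_t-y_t)$, we have $|D_{t+1}|^2\le2|Y_t|^2+C\lambda_t^2W_t$. The identity in (21) then gives

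$$\widetilde W_{t+1}\le(\rho_0+o(1))\widetilde W_t+C\epsilon_t\lambda_tK_t+C\epsilon_t\eta_t(G_t+1).\tag{23}$$

**Combining the three.** Let $\mathcal E_t=\mathbb Ef(X_t)-\inf f+K_t+A\widetilde W_t$, with $A$ a large constant. Add (20), (22) and $A$ times (23). The inner products cancel. Since $\epsilon_t\to0$, for large $t$ we obtain

$$\mathcal E_{t+1}\le\max\{1,\vartheta_t+C\epsilon_t\lambda_t\}\,\mathcal E_t-\frac{\eta_tG_t}{2pH}-\widetilde W_t+C\epsilon_t\eta_t.$$

If $b<1$, the maximum is eventually $1$. If $b=1$, it equals $1+\nu/t+O(t^{-1-a})$. In both cases its running product is of exact order $t^\nu$.

Divide by this product and sum over $t$. Lemma 4 gives $\eta_t|\nabla f(\bar{\mathbf w}^t)|^2\le C(\eta_tG_t+\widetilde W_t)$, and (9) follows. ∎

*Proof of Theorem 3(b).* Here $b\ge1$ and $0\le\alpha<a\le1$. Let every $f_i$ be the Huber function with $f(0)=0$ and $f'(w)=\max\{-1,\min\{1,Lw\}\}$, and let the noise be zero. All replicas coincide, and $\|\bar u_t\|\le\eta_t$ surely. For any $n$, a sufficiently negative $\mathbf w^0$ ensures that $\bar u_t=\eta_t$ for all $0\le t<n$ and all masks. We choose $n$ below.

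**A positive recursion.** Put $\ell_t=(1-\lambda_t)/\lambda_t$, with $\ell_t=\ell_0$ for $t<0$. By (5), $x_{t+1}-x_t=\bar u_t-\ell_t(D_{t+1}-D_t)$. Sum this by parts over the last $\tau$ steps and substitute in (5):

$$D_{t+1}=(1-s_t)D_t+s_t\big((1-\lambda_t)\mathcal A_tD+\lambda_tU_t\big),\tag{24}$$

$$\mathcal A_tD:=\frac1{\ell_t}\Big(\ell_{t-\tau}D_{t-\tau}+\sum_{k=t-\tau+1}^t(\ell_k-\ell_{k-1})D_k\Big).$$

Since $\ell_t$ is nondecreasing, $\mathcal A_tD$ is a convex combination. Its weight on $D_{t-\tau}$ is $1-O(1/t)$.

Let $\Lambda_t=(t+\tau+1)^{-\alpha}$. For $j=1,2$, Taylor expansion gives

$$(1-p)\Lambda_t^j+p(1-\lambda_t)^j\mathcal A_t\Lambda^j=(1+\varepsilon_{j,t})\Lambda_{t+1}^j,\qquad\varepsilon_{j,t}=jp\Big(\frac{\alpha H}t-\lambda_t\Big)+O(t^{-2}).$$

The $\varepsilon_{j,t}$ exceed $-1$ and are absolutely summable. The sequence $\beta_t=\lambda_t\eta_t/\Lambda_t$ is also summable, because $b\ge1$ and $\alpha<a$.

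**First moment.** Put $\mu_t=\mathbb ED_t/\Lambda_t$. Since $U_t\ge0$ for $t<n$, (24) gives

$$\mu_{t+1}\ge(1+\varepsilon_{1,t})\min_{0\le k\le\tau}\mu_{t-k}-C\beta_t\mathbf 1_{t\ge n},$$

with $C$ independent of $n$. For $n\ge\tau+2$, the number $\mu_*=\min\{\mu_2,\dots,\mu_{\tau+2}\}$ is positive and independent of $n$. Choose $n$ so large that

$$c_*:=\mu_*\prod_t\min\{1,1+\varepsilon_{1,t}\}-C\sum_{t\ge n}\beta_t>0.$$

Induction with the corresponding partial products and sums gives $\mu_t\ge c_*$ for all $t\ge2$.

**Second moment.** Put $\psi_t=\mathbb ED_t^2/\Lambda_t^2$. In (24), apply $(v+v')^2\le(1+\beta_t)v^2+(1+1/\beta_t)v'^2$ and Jensen's inequality. This gives

$$\psi_{t+1}\le(1+\beta_t)(1+\varepsilon_{2,t})\max_{0\le k\le\tau}\psi_{t-k}+C\beta_t.$$

So $\psi_t$ is bounded. Since $\eta_t=o(\Lambda_t)$, it follows that $W_t\le C\Lambda_t^2$.

**Escape.** Sum (17) and apply Lemma 4. For large $t$,

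$$\mathbb E\bar{\mathbf w}^t\ge ct^{1-\alpha},\qquad|\bar{\mathbf w}^t|\le Ct^{1-\alpha}.$$

By Cauchy–Schwarz,

$$\Pr\big(\bar{\mathbf w}^t>\tfrac12\mathbb E\bar{\mathbf w}^t\big)\ge\frac{(\mathbb E\bar{\mathbf w}^t)^2}{4|\bar{\mathbf w}^t|^2}\ge c.$$

On this event, for large $t$, we have $f'(\bar{\mathbf w}^t)=1$ and $f(\bar{\mathbf w}^t)\ge ct^{1-\alpha}$. This proves both divergence claims.

**The conditions (3).** Let $a=b=1$, so that $0<\alpha<1$. The two conditions on $\lambda_t$ alone are immediate. Take expectations in the response representation from the proof of Lemma 4. It shows that $\mathbf S^t=\mathbb E[x_t-x_{t-\tau}]$ is the convolution of a fixed, geometrically decaying kernel with the bounded sequence

$$\mathbb E\iota_t=p\,\mathbb ED_t+p\lambda_t\,\mathbb En_t+\mathbb E\bar u_t.$$

In particular, $\mathbf S^t$ is bounded.

The first two terms have increments $O(\lambda_t\Lambda_t)$. The third has increments $O(\eta_t/t+\eta_t\Lambda_t)$, because $f'$ is bounded and Lipschitz and $|\bar{\mathbf w}^t-\bar{\mathbf w}^{t-1}|=O(\Lambda_t)$. Hence $\|\mathbf S^t-\mathbf S^{t-1}\|=O(t^{-1-\alpha})$. The last series in (3) has terms $O(t^{-1-2\alpha})$, so it converges. ∎
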